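# Sharp Generalization Bounds for Federated Learning: Drift Correction Matters

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalization error of a federated algorithm is the gap between the test and training losses of the model it returns. Sun, Niu and Wei bounded this gap for FedAvg, SCAFFOLD and FedProx by the sum of a heterogeneity term, a convergence term and a variance term. For SCAFFOLD, their bound has an extra factor that is exponential in the total stepsize. We remove the first two terms and determine when the exponential factor is necessary. For FedAvg and FedProx we compute the worst-case error under bounded gradient noise exactly, for convex and non-convex losses. It is the same at every heterogeneity level. For SCAFFOLD with $K$ local steps on convex $\beta$-smooth losses, we find an exact stepsize threshold, asymptotic to $\sqrt{12}/(\beta K^{3/2})$. Below it, the worst-case error is linear in the number of rounds. Above it, the error grows exponentially, and our upper and lower bounds have the same base. In this regime SCAFFOLD can overfit $n$ samples within $O(\log n)$ rounds, even with a convex Lipschitz loss and two identically distributed clients. FedAvg needs $\Omega(n)$ rounds to do so.

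## 1 Introduction

In federated learning, clients train a common model by running local updates on their own data and periodically averaging the results. FedAvg [2] uses local stochastic gradient steps. When the local objectives differ, the local models drift apart. FedProx [3] limits this drift with a proximal term, and SCAFFOLD [4] adds a correction to every local gradient.

Sun, Niu and Wei [1] studied the generalization of these three methods through on-average stability. Let $\eta_t$ be the total local stepsize in round $t$. For convex, $L$-Lipschitz and $\beta$-smooth losses, their main theorem states that resampling one of the $n$ training points, held by client $i$, moves the output of FedAvg or FedProx in expectation by at most

$$
\frac2n\sum_{t<T}\eta_t(1+\beta\eta_t)\big(2LD_i+\mathbb E\|\nabla R(\theta_t)\|+\sigma\big). \tag{1}
$$

Here $D_i$ is the total variation distance between the local and global distributions, $R$ is the population risk, and $\sigma^2$ is the within-client gradient variance. Their bound for SCAFFOLD has the same three terms, weighted by $\exp(2\beta\sum_{s>t}\eta_s)$. At a constant stepsize, it is therefore informative for only $O(\log n)$ rounds.

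No lower bounds are given in [1], so it is open which of these dependencies belong to the algorithms and which come from the analysis. We show that only $\sigma$ is needed in (1). The exponential growth for SCAFFOLD is real, but it occurs exactly when the stepsize exceeds an explicit threshold.

### 1.1 Related work

**Generalization of centralized and federated learning.** The stability approach originates in [5, 6] and was applied to SGD in [7], with tightness results in [8]. Bounds involving gradient variance or training loss appear in [9, 10], and in [11] for local SGD. Bounds in terms of training loss are not comparable with ours in general. For convex Lipschitz losses, non-expansiveness already gives heterogeneity-free bounds of order $L^2\sum_t\eta_t/n$; see [7] and, for decentralized SGD, [12]. However, $L$ can hide heterogeneity, and later refinements of [1] retain a heterogeneity term [13, 14]. Kavian et al. [15] obtain one-round bounds for support vector machines that improve with heterogeneity. They attribute the experimental trend in [1] to unequal numbers of rounds.

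**Variance reduction and instability.** The closest work on corrected gradients is by Lei, Wang and Yuan [16]. They prove stability of centralized SVRG and SAGA at constant stepsize, and note that the bound of [1] cannot balance optimization against generalization. Their proof uses the fact that the correction has conditional mean zero at each step. A SCAFFOLD client applies the same correction throughout a round, so that argument does not apply.

Our lower bounds build on three earlier ideas. Attia and Koren [17] proved exponential instability of Nesterov's method by placing curvature along its trajectory. Bad empirical minimizers in high dimension were constructed in [6, 18]. Encoding the sample in the iterate was used for non-smooth gradient descent in [19, 20]. Table 1 compares our results with [1].

**Table 1.** Dependence on $T$ and $n$, for $2\le T\le n$. Diminishing stepsizes are those of [1].

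| Loss and stepsize | Algorithm | Bound in [1] | This paper |
|---|---|---|---|
| Convex, constant | FedAvg, FedProx | $L(LD_{\max}+\sigma)T/n$ plus convergence terms | $\sigma^2T/n$ |
| Convex, diminishing | SCAFFOLD | $T^{5/6}/n$ | $\sigma^2(\log T)/n$ |
| Convex, constant | SCAFFOLD | $e^{2\beta\eta T}/n$ | $T/n$ or $\lambda^T/n$, both tight, with $\lambda\le e^{(\beta\eta)^3/48}$ |
| Non-convex, diminishing | FedAvg; SCAFFOLD | $T^{5/6}/n$; $T^{7/8}/n$ | $T^{1/24}/n$ |
| Non-convex, diminishing | FedProx | $T^{3/4+c}/n$ | $T^c/n$ |

### 1.2 Our contributions

1. We remove the heterogeneity and convergence terms for all three algorithms, with no Lipschitz assumption (Theorems 2 and 6).
2. We find the exact stepsize threshold for the stability of SCAFFOLD, and a cubic growth exponent with the sharp constant $1/48$ (Theorem 3).
3. We prove matching lower bounds on the generalization error itself (Theorems 4 and 6).
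4. Above the threshold, we determine up to an additive constant the number of rounds after which SCAFFOLD with two i.i.d. clients can overfit (Theorem 5).

**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $[n]=\{1,\dots,n\}$. The symbol $\mathbb E_z$ denotes expectation over $z$ with all other randomness fixed.

## 2 Problem Formulation

There are $m\ge2$ clients. Client $i$ holds samples $z_{i1},\dots,z_{in_i}$ from $P_i$, and all samples are independent. Put $n=\sum_in_i$, $p_i=n_i/n$ and

$$
R_i(\theta)=\mathbb E_{z\sim P_i}\ell(\theta;z),\qquad R=\sum_ip_iR_i,\qquad
\hat R_i(\theta)=\frac1{n_i}\sum_j\ell(\theta;z_{ij}),\qquad \hat R=\sum_ip_i\hat R_i .
$$

The heterogeneity levels are $D_i=d_{TV}(P_i,\sum_rp_rP_r)$. We take $\ell(0;z)$ and $\nabla\ell(0;z)$ to be integrable.

**Assumption 1.** Each $\ell(\cdot;z)$ is $\beta$-smooth, and $\ell(\cdot;z)+\frac\mu2\|\cdot\|^2$ is convex, where $0\le\mu\le\beta$.

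**Assumption 2.** For every $i$ and every fixed $\theta$, $\mathbb E_{z\sim P_i}\|\nabla\ell(\theta;z)-\nabla R_i(\theta)\|^2\le\sigma^2$.

The case $\mu=0$ is convexity, while $\mu=\beta$ allows every smooth loss. These two assumptions are in force throughout. The next one is used only where stated.

**Assumption 3.** For every $i$ and $P_i$-almost every $z$, $\sup_\theta\|\nabla\ell(\theta;z)-\nabla R_i(\theta)\|\le B$.

An $L$-Lipschitz loss, as assumed in [1], satisfies Assumption 3 with $B=2L$.

## 3 Generalization and Stability

The generalization error of an output $\theta_T$ is $\epsilon_{gen}=\mathbb E[R(\theta_T)-\hat R(\theta_T)]$.

Assumption 2 cannot be applied to a training sample at an iterate that depends on that sample. We therefore compare the algorithm with a run in which the function $\ell(\cdot;z_{ij})$ is replaced by $R_i$, which also satisfies Assumption 1. This run uses the same internal randomness and does not depend on $z_{ij}$. Call its output $\theta_T^{ij}$.

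**Definition 1.** An algorithm is *$W$-stable* if $(\mathbb E_{z_{ij}}\|\theta_T-\theta_T^{ij}\|^2)^{1/2}\le\sigma W_{ij}$ for all $i,j$, where $W_{ij}$ depends only on the internal randomness.

**Theorem 1.** *Let the algorithm be $W$-stable, and let $\theta_T'$ be its output after resampling $z_{ij}$. Then*

$$
\mathbb E\|\theta_T-\theta'_T\|\le\sqrt2\,\sigma\,\mathbb EW_{ij},\qquad
|\epsilon_{gen}|\le\frac{\sigma^2}n\sum_{i,j}\mathbb E\Big[W_{ij}+\frac{\beta+\mu}2W_{ij}^2\Big].
$$

*Under Assumption 3, also $|\epsilon_{gen}|\le\frac{B\sigma}n\sum_{i,j}\mathbb EW_{ij}$.*

The proof is in Appendix A.

## 4 Summary of Federated Learning Algorithms

The initial point $\theta_0$ is fixed. In round $t$, every client starts at $\theta_{i,0}=\theta_t$. The server sets $\theta_{t+1}$ to the $p$-weighted average of the final local models.

At local step $k=0,\dots,K-1$, client $i$ computes

$$
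g_{i,k}=\sum_j\omega_{ij}^{t,k}\nabla\ell(\theta_{i,k};z_{ij}).
$$

Here $(\omega^{t,k}_{ij})_j$ is a probability vector with $\mathbb E\omega_{ij}^{t,k}=1/n_i$. The weights are independent of the data and independent across rounds. This covers single samples, minibatches and full local gradients. The local updates are:

- **FedAvg:** $\theta_{i,k+1}=\theta_{i,k}-\alpha_tg_{i,k}$.
- **SCAFFOLD:** $\theta_{i,k+1}=\theta_{i,k}-\alpha_t\big(g_{i,k}-g_{i,0}+\sum_rp_rg_{r,0}\big)$.
- **FedProx:** the local model minimizes $\hat R_i(\theta)+\|\theta-\theta_t\|^2/(2\eta_t)$.

For the first two we assume $0<\alpha_t\le1/\beta$ and put $\eta_t=K\alpha_t$. For FedProx we assume $\eta_t\mu<1$.

As in [1], all clients participate, and the SCAFFOLD correction is computed at the current server model. This form is close to FedLin [21]. We do not treat control variates carried over from earlier rounds. We also take $K$ and $\alpha_t$ to be common to all clients and local steps, whereas [1, Theorem 2] lets them vary.

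## 5 Main Results

Our upper bounds share one form. Given an expansion factor $\lambda_t$ and a sensitivity $c_t$ for each round, define

$$
\gamma_t=c_t\prod_{s=t+1}^{T-1}\lambda_s,\qquad \Gamma=\sum_{t<T}\gamma_t,\qquad V=\Big(\sum_ip_i^2\Big)\sum_{t<T}\gamma_t^2 .
$$

For full local gradients and for FedProx, set $V=0$ instead. The bounds are

$$
\mathbb E\|\theta_T-\theta_T'\|\le\frac{\sqrt2\sigma\Gamma}n,\qquad
|\epsilon_{gen}|\le\frac{\sigma^2}n\Big[\Gamma+\frac{\beta+\mu}2\Big(\frac{\Gamma^2}n+V\Big)\Big], \tag{2}
$$

and, under Assumption 3,

$$
|\epsilon_{gen}|\le B\sigma\Gamma/n. \tag{3}
$$

To discuss tightness, fix the algorithm, its sampling rule and the sample sizes. Let $\mathcal E_T$ be the supremum of $|\epsilon_{gen}|$ over all problems, in any dimension, that satisfy Assumptions 1–3 with $B=\sigma$.

### 5.1 Convex loss functions

Let $a\in(0,1]$; it plays the role of $\alpha\beta$. For symmetric matrices $0\preceq H_{i,k}\preceq I$, define a linear map $M(H)$ by

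$$
y_{i,0}=x,\qquad
y_{i,k+1}=y_{i,k}-a\Big(H_{i,k}y_{i,k}-H_{i,0}x+\sum_rp_rH_{r,0}x\Big),\qquad
M(H)x=\sum_ip_iy_{i,K}. \tag{4}
$$

Let $\lambda(a)$ be the supremum of $\|M(H)\|$ over all such matrices in all dimensions. It also depends on $K$ and $p$. Taking $H=0$ shows that $\lambda(a)\ge1$.

**Theorem 2.** *Let $\mu=0$. Then (2) and (3) hold with the following parameters.*

- *For FedAvg and FedProx, $\lambda_t=1$ and $c_t=\eta_t$.*
- *For SCAFFOLD, $\lambda_t=\lambda(\alpha_t\beta)$ and $c_t=\eta_t(1+\beta\eta_t/2)$.*

The next theorem describes $\lambda(a)$ in terms of

$$
\kappa(a,K)=\frac{a^3(K-1)(K-2)}{12}\left(\frac K{2-a}+\frac{3(K-2)}{2+a(K-2)}\right).
$$

**Theorem 3.** *For all $m\ge2$, all client weights, all $K\ge1$ and all $a\in(0,1]$:*

1. *$\lambda(a)=1$ if and only if $\kappa(a,K)\le2a$. In particular, $\lambda(a)=1$ whenever $a^2K^3\le12$.*
2. *$\lambda(a)\le\min\{1+aK,\ \exp((aK)^3/48)\}$.*
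3. *If $p=(\frac12,\frac12)$, $aK\to0$ and $a^2K^3\to\infty$, then $\log\lambda(a)=(1+o(1))(aK)^3/48$.*

By part 2, the stability bound in (2) is smaller than the $\sigma$-term alone of [1, Theorem 2], for each of the three algorithms.

For large $K$ the threshold is $\alpha\sim\sqrt{12}/(\beta K^{3/2})$. With $K\le3$, every $\alpha\le1/\beta$ is below it, whereas $K=4$ and $\alpha=1/\beta$ is above it. The stepsize $\alpha=1/(24\beta K)$ is below it for $K\le6912$ and above it for all sufficiently large $K$.

**Corollary 1.** *Let $\mu=0$ and $T\le n$. FedAvg and FedProx with constant $\eta\le1/\beta$ satisfy $|\epsilon_{gen}|\le2\sigma^2\eta T/n$. SCAFFOLD with $\alpha_t=1/(24\beta K(t+1))$ satisfies $|\epsilon_{gen}|=O(\sigma^2\log(1+T)/(\beta n))$.*

Optimization and generalization can now be balanced for SCAFFOLD under arbitrary heterogeneity.

**Corollary 2.** *Let $\mu=0$ and let $\theta^*$ minimize $R$. Run SCAFFOLD with full local gradients and constant $\eta\le1/(5\beta)$. Suppose that $\kappa(\alpha\beta,K)\le2\alpha\beta$ or $(\beta\eta)^3T\le48$. Then $\bar\theta=\frac1T\sum_{t=1}^T\theta_t$ satisfies*

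$$
\mathbb ER(\bar\theta)-R(\theta^*)\le\frac{\|\theta_0-\theta^*\|^2}{2\eta T}+\frac{3\sigma^2\eta T}n+\frac{9\beta\sigma^2\eta^2T^2}{2n^2}.
$$

With $\eta T\asymp\sqrt n\|\theta_0-\theta^*\|/\sigma$, this is $O(\sigma\|\theta_0-\theta^*\|/\sqrt n+\beta\|\theta_0-\theta^*\|^2/n)$.

We next show that Theorem 2 is tight.

**Theorem 4.** *Let $\mu=0$, and fix any sample sizes and any sampling rule.*

1. *For FedAvg and FedProx, $\mathcal E_T=\frac{\sigma^2}n\sum_{t<T}\eta_t$. This value is attained at every feasible $(D_1,\dots,D_m)$.*
2. *For SCAFFOLD with constant stepsize $\alpha$, $\lambda=\lambda(\alpha\beta)$ and $T\ge1$,*

$$
\frac{\sigma^2}n\max\Big\{\eta T,\ \frac\alpha4\lambda^{T-1}\Big\}\le\mathcal E_T\le\frac{\sigma^2}n\,\eta\Big(1+\frac{\beta\eta}2\Big)\sum_{t<T}\lambda^t .
$$

For fixed $\alpha\beta$, $K$ and $p$, the worst-case error of SCAFFOLD is thus $\Theta(\sigma^2T/(\beta n))$ up to the threshold and $\Theta(\sigma^2\lambda^T/(\beta n))$ above it.

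The exponential example in Theorem 4 has heterogeneous clients and a Lipschitz constant that grows with $T$. Neither feature is needed for overfitting.

**Theorem 5.** *Fix $a=\alpha\beta\in(0,1]$ and $K$ with $\kappa(a,K)>2a$. Let $p=(\frac12,\frac12)$ and $\lambda=\lambda(a)$. There is $c_*=c_*(a,K)>0$ with the following property. For every $L>0$ and every even $n$, there are a distribution $P_1=P_2$ and a nonnegative, convex, $\beta$-smooth, $L$-Lipschitz loss for which SCAFFOLD with full local gradients satisfies*

$$
\epsilon_{gen}\ge c_*L^2/\beta\qquad\text{for every }T>\log_\lambda n .
$$

*Moreover, $\hat R(\theta_T)\to0$ as $T\to\infty$, and some $\theta^*$ with $\|\theta^*-\theta_0\|=O_{a,K}((L/\beta)\log n)$ has $\ell(\theta^*;z)=0$ for all $z$. In particular, the expected excess risk obeys the same lower bound.*

Conversely, (3) gives $|\epsilon_{gen}|=O_{a,K}(L^2\lambda^T/(\beta n))$ for every convex, smooth, $L$-Lipschitz loss. The first round at which the worst-case error reaches $c_*L^2/\beta$ is therefore $\log_\lambda n+O_{a,K}(1)$. On the same problems, FedAvg has error at most $2L^2\eta T/n$. The example has dimension $e^{O(n\log n)}$.

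### 5.2 Non-convex losses

**Theorem 6.** *Let $0<\mu\le\beta$. Then (2) and (3) hold with the following parameters.*

- *For FedAvg, $\lambda_t=(1+\alpha_t\mu)^K$ and $c_t=(\lambda_t-1)/\mu$.*
- *For SCAFFOLD, $\lambda_t=(1+\alpha_t\mu)^K(1+2\beta^2\eta_t^2)$ and $c_t=(1+\alpha_t\mu)^K\eta_t(1+\beta\eta_t)$.*
- *For FedProx, $\lambda_t=(1-\eta_t\mu)^{-1}$ and $c_t=(\lambda_t-1)/\mu$.*

*For FedAvg and FedProx,*

$$
\mathcal E_T=\frac{\sigma^2}{\mu n}\Big(\prod_{t<T}\lambda_t-1\Big),
$$

*and this value is attained at every feasible $(D_1,\dots,D_m)$. For SCAFFOLD, $\mathcal E_T$ is at least the FedAvg value.*

Take $\mu=\beta$ and $\alpha_t=1/(24\beta K(t+1))$, as in [1, Theorem 4]. Since $\sum_t\eta_t^2<\infty$, both FedAvg and SCAFFOLD have $\Gamma=\Theta(T^{1/24}/\beta)$. For FedProx with $\eta_t=c/(\mu(t+1))$ and fixed $0<c<1$, we get $\Gamma=\Theta(T^c/\mu)$. Applying (3) with $B=2L$ gives the last two rows of Table 1. These exponents are exact for $\mathcal E_T$. The example attaining them is not globally Lipschitz, so we do not claim that they are exact for a fixed $L$.

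## 6 Conclusion

Under bounded gradient noise, the worst-case generalization error of FedAvg and FedProx is determined by the within-client noise, the stepsizes and the negative curvature. Heterogeneity does not enter. Drift correction adds a separate source of instability. On convex losses it appears exactly above an explicit stepsize threshold, and it can then cause overfitting in logarithmically many rounds. It remains open whether Theorem 5 holds in polynomial dimension, and what the threshold is for control variates carried over between rounds.

## Appendix A. Proof of Theorem 1

Condition on everything except $z_{ij}$ and its resampled copy. Then $\theta_T$ and $\theta_T'$ are i.i.d. and $\theta_T^{ij}$ is constant. The conditional mean of $\|\theta_T-\theta_T'\|^2$ is twice the conditional variance of $\theta_T$, so it is at most $2\sigma^2W_{ij}^2$. This gives the first claim.

Let $h_{ij}=\ell(\cdot;z_{ij})-R_i$. Since $\theta_T^{ij}$ is independent of $z_{ij}$, we have $\mathbb Eh_{ij}(\theta_T^{ij})=0$. Hence

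$$
\epsilon_{gen}=\frac1n\sum_{i,j}\mathbb E\big[h_{ij}(\theta_T^{ij})-h_{ij}(\theta_T)\big].
$$

Under Assumption 3, $h_{ij}$ is $B$-Lipschitz, which gives the last claim.

In general, put $x=\theta_T-\theta_T^{ij}$. The first-order Taylor remainders of $\ell(\cdot;z_{ij})$ and $R_i$ both lie in $[-\frac\mu2\|x\|^2,\frac\beta2\|x\|^2]$. Therefore

$$
|h_{ij}(\theta_T)-h_{ij}(\theta_T^{ij})|\le\|\nabla h_{ij}(\theta_T^{ij})\|\,\|x\|+\frac{\beta+\mu}2\|x\|^2 .
$$

Assumption 2 applies at $\theta_T^{ij}$. Taking $\mathbb E_{z_{ij}}$ and using Cauchy–Schwarz finishes the proof. ∎

## Appendix B. Generalization Bounds for Convex and Non-convex Losses

We prove Theorem 2 and the upper bounds of Theorem 6 together.

**Lemma 1.** *If $\|g\|^2\le\langle g,y\rangle$, then $g=Hy$ for a symmetric $H$ with $0\preceq H\preceq I$. Consequently, if $f$ satisfies Assumption 1, then for any $\theta,\theta'$ there is a symmetric $H$ with $-\mu I\preceq H\preceq\beta I$ and $\nabla f(\theta)-\nabla f(\theta')=H(\theta-\theta')$.*

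*Proof.* Take $H=gg^\top/\langle g,y\rangle$, or $H=0$ if $g=0$. For the second claim, the function $(f+\frac\mu2\|\cdot\|^2)/(\beta+\mu)$ is convex and $1$-smooth. By cocoercivity, its gradient difference $g$ satisfies $\|g\|^2\le\langle g,\theta-\theta'\rangle$. Apply the first claim and undo the normalization. ∎

Fix $i,j$ and a round, and drop the index $t$. Let $x$, $x^+$ and $y_{r,k}$ be the differences between the true and replaced runs at the start of the round, at its end, and at step $k$ of client $r$. Write $\omega_k=\omega_{ij}^{t,k}$. Let $\xi_k$ be $\nabla h_{ij}$ evaluated at the $k$-th local iterate of client $i$ *in the replaced run*.

Apply Lemma 1 to the batch loss of the true run. The gradients used by client $r$ at step $k$ in the two runs then differ by

$$
H_{r,k}y_{r,k}+\mathbf 1_{r=i}\,\omega_k\xi_k,\qquad -\mu I\preceq H_{r,k}\preceq\beta I. \tag{5}
$$

For each algorithm we show that there is a deterministic probability vector $(\pi_k)$ with

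$$
\|x^+\|\le\lambda_t\|x\|+p_ic_t\sum_k\pi_k\omega_k\|\xi_k\|. \tag{6}
$$

### B.1 Analysis for FedAvg

Put $\Phi_{r,k}=(I-\alpha H_{r,K-1})\cdots(I-\alpha H_{r,k+1})$ and $\bar\Phi_k=\sum_rp_r\Phi_{r,k}$. Then $\|\Phi_{r,k}\|\le(1+\alpha\mu)^{K-1-k}$. By (5),

$$
x^+=\bar\Phi_{-1}x-\alpha p_i\sum_k\omega_k\Phi_{i,k}\xi_k .
$$

This gives (6) with $\lambda_t=(1+\alpha\mu)^K$ and $c_t=\alpha\sum_{k<K}(1+\alpha\mu)^k$, which are the stated values.

### B.2 Analysis for SCAFFOLD

Let $\bar H=\sum_rp_rH_{r,0}$. Compared with FedAvg, every step adds to the difference of client $r$ the vector

$$
\alpha\big[(H_{r,0}-\bar H)x+(\mathbf 1_{r=i}-p_i)\omega_0\xi_0\big].
$$

Both parts of this vector have $p$-weighted mean zero. Hence

$$
x^+=Mx-\alpha p_i\sum_k\omega_k\Phi_{i,k}\xi_k+\alpha p_i\omega_0\sum_k(\Phi_{i,k}-\bar\Phi_k)\xi_0,
$$

$$
M=\bar\Phi_{-1}+\alpha\sum_{r,k}p_r(\Phi_{r,k}-\bar\Phi_k)(H_{r,0}-\bar H).
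$$

Any two of the matrices $H_{r,k}$ differ in norm by at most $\beta+\mu$. Exchanging one factor at a time gives

$$
\|\Phi_{r,k}-\bar\Phi_k\|\le(K-1-k)\,\alpha(\beta+\mu)(1+\alpha\mu)^K .
$$

Thus $\alpha\sum_k\|\Phi_{r,k}-\bar\Phi_k\|\le\frac12(\beta+\mu)\eta^2(1+\alpha\mu)^K$. So (6) holds for any $c_t\ge(1+\alpha\mu)^K\eta(1+\frac12(\beta+\mu)\eta)$ and any $\lambda_t\ge\|M\|$.

The same estimate gives $\|M\|\le(1+\alpha\mu)^K(1+2\beta^2\eta^2)$. If $\mu=0$, then $M$ is the map (4) for the matrices $H_{r,k}/\beta$, so $\|M\|\le\lambda(\alpha\beta)$.

### B.3 Analysis for FedProx

Let $y_r$ be the difference of the local minimizers, and evaluate $\xi$ at client $i$'s minimizer in the replaced run. Subtracting the optimality conditions gives

$$
(I+\eta H_r)y_r=x-\mathbf 1_{r=i}\,\eta\xi/n_i .
$$

Since $\|(I+\eta H_r)^{-1}\|\le(1-\eta\mu)^{-1}$, (6) holds with the single weight $\omega=1/n_i$, $\lambda_t=(1-\eta\mu)^{-1}$ and $c_t=\eta\lambda_t$.

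### B.4 Proof of (2) and (3)

Unroll (6) over the rounds. Every $\xi_k$ is evaluated at a point that does not depend on $z_{ij}$, so $\mathbb E_{z_{ij}}\|\xi_k\|^2\le\sigma^2$. By Minkowski's inequality, the algorithm is $W$-stable with

$$
W_{ij}=p_i\sum_t\gamma_tX_t,\qquad X_t=\sum_k\pi_{t,k}\,\omega_{ij}^{t,k}.
$$

The $X_t$ are independent, lie in $[0,1]$ and have mean $1/n_i$. Their variance is at most $1/n_i$, and it is zero for deterministic weights. Thus $\mathbb EW_{ij}=\Gamma/n$ and $\sum_{i,j}\mathbb EW_{ij}^2\le\Gamma^2/n+V$. Theorem 1 now gives (2) and (3). ∎

## Appendix C. Proofs of Theorem 3 and the Corollaries

If $K=1$, then $\kappa=0$ and $M(H)=I-a\sum_ip_iH_{i,0}$, so $\lambda=1$. Assume $K\ge2$ and put $\nu=a/(2-a)$. Minimizing a quadratic gives

$$
\min_\delta\ a^2\Big(\delta^2+\nu\sum_{j=0}^{K-2}(j-\delta)^2\Big)
=a^2\Big(\frac{\nu K(K-1)(K-2)}{12}+\frac{\nu(K-1)(K-2)^2}{4(1+\nu(K-1))}\Big)=\kappa. \tag{7}
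$$

From now on, $\delta$ is the minimizer. It satisfies $\delta=\nu\sum_{j=0}^{K-2}(j-\delta)$.

### C.1 Upper bounds on $\lambda$

In (4), let $\|x\|=1$, $\bar H=\sum_ip_iH_{i,0}$ and $\Delta_i=(H_{i,0}-\bar H)x$. Since $\|\Delta_i\|\le1$ and $\|I-aH_{i,k}\|\le1$,

$$
\|y_{i,k}\|\le1+aK. \tag{8}
$$

This proves $\lambda\le1+aK$.

For $k\ge1$, put $u_{i,k}=y_{i,k}-a(k-1-\delta)\Delta_i$. With $g=H_{i,k}y_{i,k}$ we have $u_{i,k+1}=u_{i,k}-ag$ and $\langle g,y_{i,k}\rangle\ge\|g\|^2$. Therefore

$$
\begin{aligned}
\|u_{i,k+1}\|^2-\|u_{i,k}\|^2
&\le-a(2-a)\|g\|^2+2a^2(k-1-\delta)\langle g,\Delta_i\rangle\\
&\le a^2\nu(k-1-\delta)^2\|\Delta_i\|^2 .
\end{aligned}
$$

Also $u_{i,1}=x-a\bar Hx+a\delta\Delta_i$. Since $\sum_ip_i\Delta_i=0$, we have $M(H)x=\sum_ip_iu_{i,K}$. Jensen's inequality and (7) give

$$
\|M(H)x\|^2\le\|x-a\bar Hx\|^2+\kappa\sum_ip_i\|\Delta_i\|^2 .
$$

Let $s=\langle x,\bar Hx\rangle$ and $r=\|\bar Hx\|^2$. Then $s^2\le r\le s$, so $0\le s-r\le\frac14$. Moreover,

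$$
\sum_ip_i\|\Delta_i\|^2=\sum_ip_i\|H_{i,0}x\|^2-r\le s-r,\qquad
\|x-a\bar Hx\|^2\le1-2a(s-r).
$$

Hence

$$
\lambda^2\le1+\tfrac14\max\{\kappa-2a,0\}. \tag{9}
$$

The bracket in the definition of $\kappa$ is convex in $a\in[0,1]$ and is at most $2K$ at both endpoints. Thus $\kappa\le(aK)^3/6$. With (9), this proves part 2 and both sufficient conditions in part 1.

### C.2 Necessity of the threshold

By Lemma 1, we may prescribe the vectors $g_{i,k}=H_{i,k}y_{i,k}$ freely, subject to

$$
\|g_{i,k}\|^2\le\langle g_{i,k},y_{i,k}\rangle. \tag{10}
$$

Define scalars by $\chi_0=1$, $\chi_k=\nu(k-1-\delta)$ for $1\le k<K$, $v_0=0$ and $v_{k+1}=v_k+a(1-\chi_k)$. With $J=\sum_{j=0}^{K-2}(j-\delta)^2$,

$$
\sum_{k\ge1}\chi_k=\delta,\qquad\sum_{k\ge1}\chi_k^2=\nu^2J,\qquad\sum_{k\ge1}(k-1)\chi_k=\nu J+\delta^2 .
$$

For $k\ge1$ we have $v_k=a(k-1)-a\sum_{1\le j<k}\chi_j$. Using $(1-a/2)\nu=a/2$ and (7),

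$$
Q:=\sum_{k=0}^{K-1}(\chi_kv_k-\chi_k^2)
=-1+a(\nu J+\delta^2)-\frac a2\delta^2-\Big(1-\frac a2\Big)\nu^2J
=\frac\kappa{2a}-1 .
$$

Suppose $\kappa>2a$, so that $Q>0$. Put $\phi_k=\chi_k^2-\chi_kv_k+Q/(2K)$. Since $m\ge2$, there are numbers $\psi_i$ with $\sum_ip_i\psi_i=0$ and $\sum_ip_i\psi_i^2=1$. In $\mathbb R^2$, take

$$
x=(1,0),\qquad g_{i,k}=(\varepsilon^2\psi_i^2\phi_k,\ \varepsilon\psi_i\chi_k).
$$

Then $y_{i,k}=(1+O(\varepsilon^2),\ \varepsilon\psi_iv_k)$, and

$$
\langle g_{i,k},y_{i,k}\rangle-\|g_{i,k}\|^2=\varepsilon^2\psi_i^2\big(Q/(2K)+O(\varepsilon^2)\big).
$$

So (10) holds for small $\varepsilon>0$. The first coordinate of $M(H)x$ is $1-a\varepsilon^2\sum_k\phi_k=1+a\varepsilon^2Q/2>1$. This completes part 1.

### C.3 Sharpness of the constant $1/48$

Label the two clients $\pm$. Take $x=(1,0)$ and $g_{\pm,0}=(\frac12,\pm\frac12)$. For $k\ge1$, given $y_{\pm,k}=(X_k,\pm v_k)$, take $g_{\pm,k}=(-\phi_k,\pm v_k/2)$, where $\phi_k\ge0$ solves $\phi_k^2+\phi_kX_k=v_k^2/4$. Then (10) holds with equality, and

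$$
X_1=1-a/2,\qquad X_{k+1}=X_k+a\phi_k,\qquad v_k=1-(1-a/2)^{k-1}.
$$

Since $X_k\ge\frac12$, we have $\phi_k\le(aK)^2$. As $aK\to0$, it follows uniformly in $k$ that $X_k=1+o(1)$ and $\phi_k=(1+o(1))a^2(k-1)^2/16$. The hypotheses force $K\to\infty$ and $a=o((aK)^3)$. Hence $\lambda\ge X_K=1+(1+o(1))(aK)^3/48$. With part 2, this proves part 3. ∎

### C.4 Proofs of Corollaries 1 and 2

For FedAvg and FedProx, $\Gamma=\eta T$ and $V\le\eta^2T$, so both $\beta\Gamma^2/n$ and $\beta V$ are at most $\Gamma$. For SCAFFOLD, Theorem 3 gives $\prod_t\lambda_t=O(1)$. Hence $\Gamma=O(\log(1+T)/\beta)$ and $V=O(\beta^{-2})$. Corollary 1 follows from (2).

For Corollary 2, let $g=\|\nabla\hat R(\theta_t)\|$. Non-expansiveness of gradient steps gives $\|\theta_{i,k}-\theta_t\|\le k\alpha g$, and hence $\|\theta_{t+1}-\theta_{i,k}\|\le2\eta g$. We have

$$
\theta_{t+1}=\theta_t-\eta G,\qquad G=\frac1K\sum_{i,k}p_i\nabla\hat R_i(\theta_{i,k}),\qquad \|G\|\ge(1-\beta\eta/2)g\ge0.9g .
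$$

Apply convexity and smoothness of $\hat R_i$ at each $\theta_{i,k}$, and average:

$$
\begin{aligned}
\hat R(\theta_{t+1})-\hat R(\theta^*)&\le\langle G,\theta_{t+1}-\theta^*\rangle+2\beta\eta^2g^2\\
&=\frac{\|\theta_t-\theta^*\|^2-\|\theta_{t+1}-\theta^*\|^2}{2\eta}-\frac\eta2\|G\|^2+2\beta\eta^2g^2 .
\end{aligned}
$$

The last two terms have a nonpositive sum, because $\beta\eta\le1/5$. Now telescope, use $\mathbb E\hat R(\theta^*)=R(\theta^*)$ and convexity of $R$, and apply (2) to each $\theta_t$. By Theorem 3, $\lambda^T\le e$, so in each application $\Gamma\le1.1e\,\eta T\le3\eta T$ and $V=0$. ∎

## Appendix D. Lower Bounds

### D.1 Exact values for FedAvg and FedProx

Let $\zeta$ be a uniform sign, $\theta_0=0\in\mathbb R$ and $\ell(\theta;\zeta)=-\frac\mu2\theta^2-\sigma\zeta\theta$. Assumptions 1–3 hold with $B=\sigma$. The updates are linear and give $\theta_T=\sigma\sum_{i,j}W_{ij}\zeta_{ij}$, with the weights of Appendix B.4. Therefore

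$$
\epsilon_{gen}=\frac\sigma n\sum_{i,j}\mathbb E[\zeta_{ij}\theta_T]=\frac{\sigma^2\Gamma}n,
$$

which matches (3). For $\mu>0$, the sum defining $\Gamma$ telescopes to $(\prod_t\lambda_t-1)/\mu$.

All local updates have the same slope, so the SCAFFOLD corrections cancel in the average. SCAFFOLD therefore has the same output as FedAvg on this example.

To realize the heterogeneity levels of any distributions $Q_1,\dots,Q_m$, append to client $i$'s samples an independent coordinate with law $Q_i$, which the loss ignores. This proves Theorem 4(1), the bound $\sigma^2\eta T/n$ in Theorem 4(2), and the rest of Theorem 6.

### D.2 Two tools for SCAFFOLD

From now on $\lambda>1$. This forces $K\ge4$, since $\kappa(a,K)\le2a^3/3$ for $K\le3$. We work with $\beta=1$, stepsize $a$ and $\theta_0=0$. For $\varsigma>0$, the rescaling

$$
\ell(\theta)\mapsto(\varsigma^2/\beta)\,\ell(\beta\theta/\varsigma) \tag{11}
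$$

gives a $\beta$-smooth loss and the corresponding run with stepsize $a/\beta$. It multiplies gradients by $\varsigma$, distances by $\varsigma/\beta$ and losses by $\varsigma^2/\beta$.

**Lemma 2.** *With $q=mK+1$, there are unit vectors $x_t\in\mathbb R^q$ and orthogonal projections $P^t_{i,k}$ such that $M(P^t)x_t=\lambda x_{t+1}$ for all $t\ge1$.*

*Proof.* A trajectory of (4) lies in the span of $x$ and the $mK$ vectors $H_{i,k}y_{i,k}$. Compressing the matrices to this span preserves the trajectory and the constraints. By compactness, $\lambda=\|M(H)x\|$ for some $H$ and some unit $x\in\mathbb R^q$.

The vector $M(H)x$ is affine in each single $H_{i,k}$. By the spectral theorem, each $H_{i,k}$ is a convex combination of orthogonal projections. We may thus replace the matrices by projections $P_{i,k}$, one at a time, without decreasing the norm. Choose an orthogonal $U$ with $M(P)x=\lambda Ux$. Set $x_t=U^{t-1}x$ and $P^t_{i,k}=U^{t-1}P_{i,k}U^{1-t}$. ∎

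The second tool builds a single convex loss that acts differently at each step $\tau=tK+k$. It uses an extra coordinate $s$ as a clock.

Fix $N\ge1$ and $C>0$. For $0\le\tau<N$, let $\rho_\tau\ge0$ be weights and let $G_\tau(y;z)$ be convex in $y$; we call the $G_\tau$ *gates*. Let $\Psi(y;z)\ge0$ be convex in $y$. Unspecified weights and gates are zero, including those with $\tau\ge N$. Put $\varrho=\sum_\tau\rho_\tau$ and $\Lambda=(2\varrho+C)/a$. With $\operatorname{sign}0=0$, define

$$
d_\tau=-\Lambda+\sum_{j<N}\rho_j\operatorname{sign}(\tau-j)\quad(\tau\le N),\qquad d_{\tau+1}=(1-a)d_\tau\quad(\tau\ge N),
$$

$$
s_0=0,\qquad s_{\tau+1}=s_\tau-ad_\tau,\qquad b_\tau=s_\tau-d_\tau .
$$

For $\theta=(s,y)$, set

$$
F(\theta;z)=\Lambda|s-b_N|+\sum_{j<N}\rho_j\max\{|s-b_j|,\ G_j(y;z)\}+\Psi(y;z),
$$

$$
\ell(\theta;z)=\min_{\theta'}\Big\{F(\theta';z)+\tfrac12\|\theta-\theta'\|^2\Big\}.
$$

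This Moreau envelope is convex and $1$-smooth, and it inherits any Lipschitz bound of $F$. If $v\in\partial F(\theta-v;z)$, then $\theta-v$ is the minimizer, $\nabla\ell(\theta;z)=v$ and $\ell(\theta;z)=F(\theta-v;z)+\frac12\|v\|^2$. Let $\ell_0$ be the envelope of $F_0(s)=\Lambda|s-b_N|+\sum_j\rho_j|s-b_j|$.

**Lemma 3.** *Let $\tau\ge0$ and $y^-=y-g$. Suppose that $\Psi(y^-;z)=0$, that $G_j(y^-;z)\le C$ for all $j$, that $G_\tau(y^-;z)\ge0$, and that $g\in\rho_\tau\partial G_\tau(y^-;z)$. Then*

$$
\nabla\ell(s_\tau,y;z)=(d_\tau,g),\qquad
\ell(s_\tau,y;z)=\ell_0(s_\tau)+\rho_\tau G_\tau(y^-;z)+\tfrac12\|g\|^2,
$$

*and $\ell_0(s_\tau)=F_0(b_\tau)+d_\tau^2/2$.*

*Proof.* For $j<N$,

$$
b_{j+1}-b_j=-ad_j-\rho_j-\rho_{j+1}\ge a(\Lambda-\varrho)-\varrho\ge C .
$$

For $j\ge N$, $b_j=b_N$. We show that $(d_\tau,g)\in\partial F(b_\tau,y^-;z)$ by choosing a subgradient of each term.

- For $j\ne\tau$, the $j$-th maximum is attained by its first entry. It contributes $(\rho_j\operatorname{sign}(\tau-j),0)$.
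- If $\tau<N$, the $\tau$-th maximum is attained by $G_\tau$ and contributes $(0,g)$. The term $\Lambda|s-b_N|$ contributes $(-\Lambda,0)$.
- If $\tau\ge N$, then $g=0$. The term $\Lambda|s-b_N|$ contributes $(d_\tau-\varrho,0)$, since $|d_\tau-\varrho|\le\Lambda$.
- $\Psi$ is minimized at $y^-$ and contributes $0$.

These sum to $(d_\tau,g)$. The same computation shows $d_\tau\in\partial F_0(b_\tau)$. The formulas for the values follow. ∎

While the lemma applies, all clients have the same $s$-gradient. The correction in $s$ is then zero, and every client has $s=s_\tau$ at step $\tau$.

We often use a gate $G_\tau(y)=\|Py\|$, where $P$ is an orthogonal projection. For this gate, $g=Py$ satisfies the last two hypotheses of Lemma 3 whenever $\|Py\|\le\rho_\tau$.

### D.3 Proof of Theorem 4(2)

The upper bound is (3). By Appendix D.1, it remains to prove the exponential lower bound when $\lambda>1$.

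Client $i$ draws $z=(i,\zeta)$, where $\zeta$ is a uniform sign. Take $y\in\mathbb R^q$, $N=TK+1$, $\Psi=0$ and the following gates.

| Step $\tau$ | $G_\tau(y;z)$ | $\rho_\tau$ |
|---|---|---|
| $1$ | $1-\zeta\langle x_1,y\rangle$ | $1$ |
| $tK+k$, for $1\le t<T$ and $0\le k<K$ | $\Vert P^t_{i,k}y\Vert$ | $(K+1)\lambda^{t-1}$ |
| $TK$ | $1+\lambda^T-\zeta\langle x_T,y\rangle$ | $1$ |

Choose $C$ to bound all gates on the ball of radius $(K+1)\lambda^T+1$. This ball contains every point $y^-$ used below.

In round $0$ the corrections vanish, and only step $1$ moves $y$. At that step Lemma 3 applies with $y=0$ and $g=-\zeta x_1$. The round ends at

$$
y=a\tilde\zeta x_1,\qquad \tilde\zeta=\sum_{i,j}p_i\omega_{ij}^{0,1}\zeta_{ij}\in[-1,1].
$$

Suppose round $t\ge1$ starts at $a\tilde\zeta\lambda^{t-1}x_t$. By (8) and Lemma 3, the local iterates follow (4) with the matrices $P^t$. By Lemma 2 and induction, the output has $y=a\tilde\zeta\lambda^{T-1}x_T$.

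At the output, Lemma 3 applies to every $z$ with $\tau=TK$ and $g=-\zeta x_T$. It gives $\ell(\theta_T;z)=\text{const}-\zeta a\tilde\zeta\lambda^{T-1}$. Hence

$$
\epsilon_{gen}=\frac{a\lambda^{T-1}}n\sum_{i,j}\mathbb E[\zeta_{ij}\tilde\zeta]=\frac{a\lambda^{T-1}}n .
$$

It remains to bound the noise. Write $F(\cdot;(i,\zeta))=F_i+\varphi_\zeta$, where $\varphi_\zeta$ consists of the two terms that depend on $\zeta$. It is convex and $2$-Lipschitz. For a given $\theta$, let $\theta_\pm$ be the minimizers in the envelopes for $\zeta=\pm1$. Then $\theta-\theta_\pm-v_\pm\in\partial F_i(\theta_\pm)$ for some $\|v_\pm\|\le2$. Monotonicity of $\partial F_i$ gives $\|\theta_+-\theta_-\|\le\|v_+-v_-\|\le4$.

The two gradients $\theta-\theta_\pm$ are thus within distance $2$ of their mean, so we may take $B=\sigma=2$. Rescaling by (11) with $\varsigma=\sigma/2$ gives $\epsilon_{gen}=\sigma^2\alpha\lambda^{T-1}/(4n)$. ∎

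### D.4 Proof of Theorem 5

Round $0$ writes a vector of size about $1/n$ into coordinates indexed by the training set. Later rounds multiply it by $\lambda$. These coordinates are penalized only by samples outside the training set.

**The construction.** Both clients sample uniformly from $[n^2]$. Let $\mathcal H$ be the set of ordered pairs $h=(h',h'')$ of empirical distributions of $n/2$ points of $[n^2]$, viewed as vectors. We have $4/n\le\|h\|^2\le2$, and distinct elements of $\mathcal H$ have squared distance at least $4/n^2$.

Let $y=(u,w)$, where $u=(u',u'')\in\mathbb R^{2n^2}$ and $w=(w_h)_{h\in\mathcal H}$ with $w_h\in\mathbb R^q$. Put

$$
T_0=\lfloor\log_\lambda n\rfloor,\qquad N=(T_0+1)K,\qquad C=4K+3,\qquad r_t=\frac{\sqrt2\,a^2\lambda^{t-1}}{4n}.
$$

The final radius $r=r_{T_0+1}$ satisfies $\sqrt2a^2/(4\lambda)\le r\le1$.

We use two kinds of block-diagonal orthogonal projections on $w$.

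- $Q_z^{t,k}$ is zero on the block $h=(h',h'')$ if $h'$ and $h''$ have overlapping supports. Otherwise it acts as $P^t_{1,k}$ when $z\in\operatorname{supp}h'$, and as $P^t_{2,k}$ when $z\notin\operatorname{supp}h'$.
- $\Pi_z$ keeps exactly the blocks with $z\notin\operatorname{supp}h'\cup\operatorname{supp}h''$.

Take $\Psi(y;z)=\|\Pi_zw\|$ and the following gates.

| Step $\tau$ | $G_\tau(y;z)$ | $\rho_\tau$ |
|---|---|---|
| $0$ | $1-u'_z$ | $1$ |
| $1$ | $1-u''_z$ | $1$ |
| $2$ | $\max_{h\in\mathcal H}\{\langle h,u\rangle-\frac a4\Vert h\Vert^2-\frac1n\langle x_1,w_h\rangle\}$ | $a/2$ |
| $tK+k$, for $1\le t\le T_0$ and $0\le k<K$ | $\Vert Q_z^{t,k}w\Vert$ | $(K+1)r_t$ |

All gates are $2$-Lipschitz. Since $\sum_{t\le T_0}r_t\le1/(\lambda-1)$, we have $\varrho\le3+K(K+1)/(\lambda-1)$. The Lipschitz constant of the loss is at most $\Lambda+2\varrho+1$, which is bounded by some $L_0=L_0(a,K)$.

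We first compute the trajectory. Afterwards we check the hypotheses $\Psi=0$ and $G_j\le C$ of Lemma 3 along it.

**Round $0$.** Let $\hat h_1,\hat h_2$ be the clients' empirical distributions and let $\hat h$ be their mean. Put $h^{(i)}=(\hat h_{3-i},\hat h_i)\in\mathcal H$.

At step $0$, the $y$-gradient of sample $z$ is minus the $z$-th basis vector in the block $u'$. Both clients move to $u'=a\hat h$. At each later step of this round, the correction adds $a(\hat h-\hat h_i)$ to $u'$.

At step $1$, the $y$-gradient of sample $z$ is minus the $z$-th basis vector in $u''$. Since $2\hat h-\hat h_i=\hat h_{3-i}$, client $i$ arrives at $u=ah^{(i)}$ and $w=0$.

At step $2$, let $g$ have $u$-part $\frac a2h^{(i)}$, and $w$-part $-\frac a{2n}x_1$ in block $h^{(i)}$ and zero elsewhere. At $y-g$, the entry of $G_2$ indexed by $h$ equals

$$
\frac a4\big(\|h^{(i)}\|^2-\|h-h^{(i)}\|^2\big)-\frac a{2n^2}\mathbf 1_{h=h^{(i)}} .
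$$

This is largest at $h=h^{(i)}$, and it is nonnegative there. So $g$ is the $y$-gradient for every sample of client $i$.

The remaining steps do not change $w$. After averaging, $w$ is the sum of two copies of $\frac{a^2}{4n}x_1$, placed in the blocks $h^{(1)}$ and $h^{(2)}$.

**Later rounds.** Let $E$ be the event that the two local datasets have no value in common. A union bound gives $\Pr(E)\ge1-(n/2)^2/n^2=3/4$.

On $E$, client $i$ uses $P^t_{i,k}$ in block $h^{(2)}$ and $P^t_{3-i,k}$ in block $h^{(1)}$. The client weights are equal, so in round $t$ both blocks are mapped by $M(P^t)$. By (8), the local iterates satisfy $\|w\|\le(K+1)r_t$, as the gates require. By induction, round $t$ starts with $\|w\|=r_t$ for $1\le t\le T_0+1$.

Outside $E$, $Q_z^{t,k}w=0$, so $w$ does not move. In both cases $u$ is constant after round $0$, and $y$ is constant from step $N$ onward, with $\|w\|\le1$.

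**The remaining hypotheses.** At every point $y^-$ used above, $w$ is supported on the blocks $h^{(1)}$ and $h^{(2)}$. Hence $\Psi(y^-;z)=0$ for every training sample $z$.

In round $0$, the $u$-parts of gradients and corrections each have norm at most $1$. So every $y^-$ satisfies $\|u\|\le2K+1$ and $\|w\|\le K+1$. Every gate is then at most $\sqrt2(2K+1)+K+1\le C$. Thus Lemma 3 applies at every step, and the computed trajectory is the trajectory of SCAFFOLD.

**The gap.** Let $T>\log_\lambda n$, so that $\tau=TK\ge N$. By Lemma 3, every training sample has loss $\ell_0(s_\tau)$.

For every $z$ we have $F\ge F_0+\Psi$. The envelope of $\|\Pi_z\cdot\|$ equals $\frac12\|\Pi_zw\|^2$ when $\|w\|\le1$. Hence

$$
\ell(\theta_T;z)\ge\ell_0(s_\tau)+\tfrac12\|\Pi_zw\|^2 .
$$

The gap $R(\theta_T)-\hat R(\theta_T)$ is therefore always nonnegative. A fresh $z$ lies outside the training set with probability at least $1-1/n\ge1/2$. On $E$, such a $z$ has $\|\Pi_zw\|=r$. Therefore

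$$
\epsilon_{gen}\ge\frac34\cdot\frac12\cdot\frac{r^2}2\ge\frac{3a^4}{128\lambda^2}.
$$

Finally, $b_N$ minimizes $F_0$ because $\Lambda\ge\varrho$. All gates are at most $C$ at $y=0$. So $\theta^*=(b_N,0)$ minimizes every $\ell(\cdot;z)$, with the common value $F_0(b_N)$. Subtract this constant from the loss. The loss is then nonnegative and vanishes at $\theta^*$, and the training loss equals $d_\tau^2/2$, which tends to $0$. Since $|d_j|\le2\Lambda$ for all $j$, we have $|b_N|\le2\Lambda(N+1)=O_{a,K}(\log n)$.

Rescaling by (11) with $\varsigma=L/L_0$ proves the theorem, with $c_*=3a^4/(128\lambda^2L_0^2)$. ∎
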